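# ON WHAT REMAINS OF DANSKIN'S FORMULA FOR SMOOTH EQUI-LIPSCHITZ FAMILIES WITHOUT COMPACTNESS OR UNIFORMITY

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Upper envelope, maximizing sequence, convex–concave function, Baire class, limits of gradients.

## 1. INTRODUCTION

### 1.1. *The problem and related work*

In 1995 Bernhard and Rapaport [1] extended Danskin's theorem [2] to suprema that need not be attained. For smooth data their result takes the following form.

*Hypotheses.* $V$ is any nonempty set, $J:\mathbb R^n\times V\to\mathbb R$ is $C^1$ in its first variable with bounded gradient $J'_u$, and $\bar J(u)=\sup_v J(u,v)$ is finite. Write $\mathscr D(u)$ for the set of all limits of $J'_u(u,v_k)$ along sequences such that $J(u,v_k)\to\bar J(u)$.

THEOREM 1 ([1, theorem D2]). If the gradients $J'_u(\cdot,v)$ are equicontinuous, then $\bar J$ has directional derivatives, and
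$$D\bar J(u;h)=\max_{p\in\mathscr D(u)}(p,h).\tag{1.1}$$

When $J$ is convex in $u$ they obtain $\partial\bar J(u)=\overline{co}\,\mathscr D(u)$, and when it is also concave in $v$,
$$\partial\bar J(u)=\mathscr D(u).\tag{1.2}$$
These are their theorems C2 and CC2. The proofs use a uniformity hypothesis, D2.1, which the printed statements do not repeat. It cannot be left out. The function
$$J(u,v)=\sqrt{u^2+e^{-2v}}-2e^{-v},\qquad u\in\mathbb R,\quad v\ge0,$$
is convex–concave, with $\bar J(u)=|u|$ and $\mathscr D(0)=\{0\}$.

One may still hope for a weaker relation between $\bar J$ and $\mathscr D$. This paper finds the strongest one, by determining all the pairs $(\bar J,\overline{co}\,\mathscr D)$ produced by smooth families with a common Lipschitz constant.

* On $\mathbb R^n$, a bounded field of nonempty compact convex sets occurs with a given envelope if and only if it satisfies a Baire class condition and a mean value inequality along Lipschitz curves (theorem D).
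* For convex families on a bounded open convex subset of a separable Banach space, such a field occurs if and only if it satisfies the same Baire condition and is contained in $\partial\bar J$ (theorem CC). In particular, the right side of (1.2) can be any prescribed selection of the subdifferential of weak-star Baire class one.

In both cases every admissible field is realized, at all points simultaneously, with $V=[0,\infty)$ and $J$ concave in $v$. Concavity in a single real variable therefore imposes no further restriction. Only the closed convex hull of $\mathscr D$, which is what (1.1) involves, is classified. No infinite dimensional version of theorem D is claimed.

Earlier work falls into two groups. The first seeks valid formulas for arbitrary $V$. Valadier [3], Correa, Hantoute and López [4], and Mordukhovich and Nghia [5] use derivatives at neighboring points. In [6] the point is kept fixed and the family is enlarged. Katzourakis [7] treats essential suprema under a uniformity hypothesis. The closest positive result is the integral envelope formula of Milgrom and Segal [8], of which our mean value inequality is a variant. The contribution here is the converse.

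The second group concerns gradients of smooth approximations. Czarnecki and Rifford [9] relate their limits to Clarke's gradient. Schechtman [10] shows that definable equi-Lipschitz families yield conservative fields in the sense of Bolte and Pauwels [11]. In both papers the base point moves, so the limit has closed graph, whereas $\mathscr D$ need not. Darji [12] keeps the point fixed and describes, in one variable, the sets on which a limit of derivatives differs from the derivative of the limit. Clarke subdifferentials are characterized among set-valued maps in [13]. We know of no earlier characterization of the fields considered here.

The proofs borrow several devices. Infima of path integrals are used as in optimal control and in [14], and rapid oscillations as in convex integration. We also use Moreau's regularization [15] and Hartman's composition argument for differences of convex functions [16].

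### 1.2. *General framework*

Let $\mathscr U$ be a separable Banach space and $U$ a nonempty open convex subset. We give $\mathscr U$ an equivalent norm that is Gâteaux differentiable away from $0$ [17, chapter II], the Euclidean norm if $\mathscr U=\mathbb R^n$. Fix a sequence $\{x_i\}_{i\geq1}$ dense in the unit ball, and put
$$|p|_*^2=\sum_i4^{-i}(p,x_i)^2,\qquad p\in\mathscr U'.$$
Then $|p|_*\le\|p\|$, and $|\cdot|_*$ induces the weak-star topology on bounded sets. Limits and closures in $\mathscr U'$ refer to that topology, and $\operatorname{dist}_*$ refers to $|\cdot|_*$.

*Hypotheses H.* The set $V$ is nonempty and $J:U\times V\to\mathbb R$.

H1. $\bar J$ is finite.

H2. Each $J(\cdot,v)$ has a Gâteaux derivative $J'_u(\cdot,v)$, continuous from the norm to the weak-star topology. There is $L>0$ with $\|J'_u(u,v)\|\le L$ for all $(u,v)$.

The continuity in H2 is automatic for continuous convex Gâteaux differentiable functions. Under H, the function $\bar J$ is $L$-Lipschitz, and the set $\mathscr D(u)$, defined as above, is nonempty and compact.

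*Definition.* A *field* $\Phi$ assigns to each $u\in U$ a nonempty compact convex subset of a fixed ball $K=\{p\in\mathscr U':\|p\|\le R\}$. We write $\sigma(u;h)=\max_{p\in\Phi(u)}(p,h)$.

The following conditions on a field $\Phi$ and a function $f:U\to\mathbb R$ will be used.

F1. For all $h\in\mathscr U$ and $a\in\mathbb R$, the set $\{u:\sigma(u;h)\ge a\}$ is a $G_\delta$.

F2. (For $U=\mathbb R^n$.) For every Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$,
$$f(\gamma(1))-f(\gamma(0))\le\int_0^1\sigma(\gamma(t);\dot\gamma(t))\,dt.$$

F3. (For convex $f$.) $\Phi(u)\subset\partial f(u)$ for all $u$.

Under F1, $\sigma$ is Borel in $u$ and Lipschitz in $h$, so the integral in F2 makes sense. If $\Phi=\{s\}$ is single valued, F1 says that each function $(s(\cdot),h)$ is of Baire class one.

Throughout, $\rho:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

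## 2. THE BAIRE CONDITION

### 2.1. *Necessity*

For $\epsilon>0$, let
$$d_\epsilon(u;h)=\sup\{(J'_u(u,v),h):J(u,v)>\bar J(u)-\epsilon\}.$$

LEMMA 1. Under H, let $\Phi=\overline{co}\,\mathscr D$. Then $d_\epsilon$ is lower semicontinuous in $u$, it decreases to $\sigma$ as $\epsilon\searrow0$, and $\Phi$ satisfies F1.

*Proof of the lemma.* The inequality $d_\epsilon(u;h)>a$ means that some $v$ satisfies two strict inequalities, and both persist near $u$. This gives the semicontinuity.

Clearly $\sigma\le d_\epsilon$. For the reverse inequality in the limit, choose $v_k$ that realizes $d_{1/k}(u;h)$ within $1/k$, and extract a convergent subsequence of $J'_u(u,v_k)$. Its limit lies in $\mathscr D(u)$. It follows that
$$\{\sigma(\cdot;h)\ge a\}=\bigcap_k\{d_{1/k}(\cdot;h)>a-1/k\},$$
which is a $G_\delta$. ∎

### 2.2. *Fields as cluster sets*

Call a function on $\mathscr U$ *elementary* if it has the form $\beta(\|u-a_1\|^2,\dots,\|u-a_r\|^2)$ with $\beta\in C^\infty(\mathbb R^r)$. These functions form an algebra.

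LEMMA 2. Let $\Phi$ be a field satisfying F1. There are maps $g_m:\mathscr U\to K$, each a finite sum $\sum_l\alpha_l(u)p_l$ with $\alpha_l$ elementary and $p_l\in\mathscr U'$, such that for every $u\in U$ the set of cluster points of $\{g_m(u)\}$ is $\Phi(u)$.

*Proof of the lemma.* Enumerate the sets $\{p\in K:(p,x_i)\ge a\}$, with $i\geq 1$ and $a$ rational, as $H_1,H_2,\dots$. By F1,
$$\{u\in U:\Phi(u)\cap H_l\ne\emptyset\}=\bigcap_kG_{l,k},$$
where the $G_{l,k}$ are open and decrease with $k$. For each $k$ choose a finite set $Z_k\subset K$ such that the cells $P_k(z)=\{p\in K:|p-z|_*\le1/k\}$, $z\in Z_k$, cover $K$. Define the open sets
$$O_{k,z}=U\cap\bigcap\{G_{l,k}:l\le k,\ P_k(z)\subset H_l\}.$$
They have two properties.

(a) If $P_k(z)$ meets $\Phi(u)$, then $u\in O_{k,z}$.

(b) If $u\in O_{k_r,z_r}$ for all $r$ and $k_r\to\infty$, then $\operatorname{dist}_*(z_r,\Phi(u))\to0$.

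Property (a) is immediate. If (b) fails, we may assume that $z_r\to z\notin\Phi(u)$. By separation, $\sigma(u;x_i)<a<(z,x_i)$ for some $i$ and some rational $a$. Let $H_l$ be the corresponding set. For large $r$ we have $l\le k_r$ and $P_{k_r}(z_r)\subset H_l$, so that $u\in G_{l,k_r}$. Hence $\Phi(u)$ meets $H_l$, a contradiction.

Next let $O$ be a nonempty open set. Cover it by a sequence of balls $B(a_j,r_j)$ with $B(a_j,2r_j)\subset O$, and put
$$b_j(u)=2\rho\Big(\frac{4-\|u-a_j\|^2/r_j^2}{3}\Big),\qquad \theta_j^O=\rho(b_j)\prod_{i<j}\big(1-\rho(b_i-1)\big).$$
The $\theta_j^O$ are elementary, take values in $[0,1]$ and vanish outside $O$. Let $u\in O$. At the first index with $b_j(u)\ge1$ we have $\theta^O_j(u)=1$. Moreover $b_i(u)=2$ for some $i$, and then $\theta_j^O(u)=0$ for all $j>i$.

Enumerate without repetition all triples $(k,z,j)$ with $z\in Z_k$ and $O_{k,z}\ne\emptyset$, as $(k_m,z_m,j_m)$, $m\ge1$. Let $\theta_m$ be the function of index $j_m$ attached to $O_{k_m,z_m}$, and set
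$$g_0=0,\qquad g_m=(1-\theta_m)g_{m-1}+\theta_mz_m.$$

Fix $u\in U$ and $p\in\Phi(u)$. By (a), for every $k$ there is an $m$ with $k_m=k$, $\theta_m(u)=1$ and $|z_m-p|_*\le1/k$. Thus $p$ is a cluster point, and $\theta_m(u)=1$ infinitely often.

On the other hand, each value of $k$ accounts for only finitely many $m$ with $\theta_m(u)>0$. Let $\epsilon>0$. By (b), all sufficiently large $m$ with $\theta_m(u)>0$ have $z_m$ in the convex set $\{\operatorname{dist}_*(\cdot,\Phi(u))\le\epsilon\}$. The sequence $g_m(u)$ enters this set at the next index with $\theta_m(u)=1$, and never leaves it. So there are no other cluster points. ∎

### 2.3. *From a sequence to a concave variable*

Put $\epsilon_m=\kappa e^{-m}$, where $\kappa^{-1}=2e(1+\max|\rho''|)$.

LEMMA 3. Let $\Phi$ be a field. Let $\varphi_m$, $m\ge0$, be a family of functions satisfying H2, with $|\varphi_m-f|\le\epsilon_m$ on $U$. Assume that the cluster set of $\{\varphi_m'(u)\}$ is $\Phi(u)$ for each $u$. On $U\times[0,\infty)$ define
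$$J(u,v)=(1-\rho(v-m))\varphi_m(u)+\rho(v-m)\varphi_{m+1}(u)-e^{-v},\qquad m\le v\le m+1.$$
Then $J$ satisfies H, is concave in $v$, and has $\bar J=f$ and $\mathscr D=\Phi$. It is convex in $u$ if the $\varphi_m$ are convex, and jointly $C^\infty$ if they are $C^\infty$.

*Proof of the lemma.* The pieces join smoothly in $v$. On $[m,m+1]$,
$$\partial_v^2J\le2\epsilon_m\max|\rho''|-e^{-m-1}<0,\qquad -2e^{-m}\le J-f\le-\tfrac12e^{-m-1}.$$
Hence $\bar J=f$, and the maximizing sequences are exactly those that tend to infinity. The derivative $J'_u(u,v)$ lies on the segment $[\varphi'_m(u),\varphi'_{m+1}(u)]$ and equals $\varphi_m'(u)$ at $v=m$. Since $\Phi(u)$ is convex, $\mathscr D(u)=\Phi(u)$. The other assertions are read off the formula. ∎

## 3. THE DIFFERENTIABLE CASE

THEOREM D. Let $U=\mathbb R^n$, let $f:\mathbb R^n\to\mathbb R$, and let $\Phi$ be a field. The following are equivalent.

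(i) There are $V$ and $J$ satisfying H, with $\bar J=f$ and $\overline{co}\,\mathscr D=\Phi$.

(ii) There is a $C^\infty$ function $J$ on $\mathbb R^n\times[0,\infty)$, concave in $v$ and satisfying H, with $\bar J=f$ and $\mathscr D=\Phi$.

(iii) F1 and F2 hold.

*Remark.* Although (1.1) is a statement about lines, F2 cannot be restricted to segments. In the plane take $f=0$. Let $\Phi$ consist of the counterclockwise unit tangent on the unit circle, and of $0$ elsewhere. Then F1 holds and F2 holds on segments, but F2 fails on the circle run clockwise.

*Proof.* Evidently (ii) implies (i).

PROPOSITION 1. (i) implies (iii).

*Proof of the proposition.* Lemma 1 gives F1. Fix $\gamma$ and $\epsilon>0$, and choose $0=t_0<\dots<t_r=1$ so that each arc $\gamma([t_{i-1},t_i])$ has diameter less than $\epsilon/(4L)$. For $0<\eta<\epsilon/2$, choose $v_i$ with $J(\gamma(t_i),v_i)>f(\gamma(t_i))-\eta$. The function $f-J(\cdot,v_i)$ is $2L$-Lipschitz, so it is less than $\epsilon$ on the $i$th arc. Therefore
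$$f(\gamma(t_i))-f(\gamma(t_{i-1}))\le\eta+J(\gamma(t_i),v_i)-J(\gamma(t_{i-1}),v_i)\le\eta+\int_{t_{i-1}}^{t_i}d_\epsilon(\gamma;\dot\gamma)\,dt.$$
Sum over $i$, let $\eta\to0$, and then let $\epsilon\to0$. Lemma 1 and dominated convergence give F2.

From now on assume (iii). Applied to segments, F2 shows that $f$ is $R$-Lipschitz. Take $\{g_m\}$ from lemma 2, and put
$$C_k(u)=\overline{co}\{g_m(u):m\ge k\}.$$
For each $u$, these sets contain $\Phi(u)$ and converge to it in the Hausdorff distance. We first approximate $f$ by functions whose gradients nearly lie in $C_k$.

PROPOSITION 2. For all $k\ge1$ and $\eta>0$ there is $w\in C^\infty(\mathbb R^n)$ with $|w-f|\le\eta$ and $\|\nabla w\|\le R+1$ everywhere, and
$$\operatorname{dist}(\nabla w(u),C_k(u))\le\eta\qquad\text{for }\|u\|\le k.$$

*Proof of the proposition.* Let $Q$ be the closed ball of center $0$ and radius $k+2$. Let $\Gamma$ be the set of $1$-Lipschitz curves $\gamma:(-\infty,0]\to Q$. It is compact and metrizable for locally uniform convergence. For $N\ge k$ put
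$$\ell_N(u,h)=\max_{k\le m\le N}(g_m(u),h),\qquad I_N(\gamma)=\int_{-\infty}^0e^t\big[f(\gamma)+\ell_N(\gamma,\dot\gamma)\big]dt.$$
The functional $I_N$ is the supremum, over measurable maps $t\mapsto m(t)\in\{k,\dots,N\}$, of
$$\int_{-\infty}^0e^t\big[f(\gamma)+(g_{m(t)}(\gamma),\dot\gamma)\big]dt.$$
Each of these is continuous on $\Gamma$, because convergence in $\Gamma$ implies weak-star convergence of the velocities in $L^\infty$. So $I_N$ is lower semicontinuous.

Applying F2 to subarcs and differentiating gives $(f\circ\gamma)'\le\sigma(\gamma;\dot\gamma)$ almost everywhere. Since $\ell_N$ increases to a limit that is at least $\sigma$,
$$\lim_NI_N(\gamma)\ge\int_{-\infty}^0\big(e^tf(\gamma(t))\big)'dt=f(\gamma(0)).$$
Fix $\delta>0$. The open sets $\{\gamma:I_N(\gamma)>f(\gamma(0))-\delta\}$ increase with $N$ and cover $\Gamma$, so one of them equals $\Gamma$. For that $N$, define
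$$W(u)=\inf\{I_N(\gamma):\gamma\in\Gamma,\ \gamma(0)=u\},\qquad u\in Q.$$
Then $f-\delta\le W\le f$, the upper bound coming from the constant curve.

Let $\|h\|=1$, $\tau>0$, and $u,u+\tau h\in Q$. Prolong a curve ending at $u$ by the segment to $u+\tau h$, and shift time by $\tau$. The cost of the old part is multiplied by $e^{-\tau}$, whence
$$W(u+\tau h)-W(u)\le\int_0^\tau e^{s-\tau}\big[f(u+sh)-W(u)+\ell_N(u+sh,h)\big]ds.$$
Thus $W$ is Lipschitz. At each interior point of differentiability, $(\nabla W(u),h)\le\ell_N(u,h)+\delta$ for all unit vectors $h$.

The maps $g_k,\dots,g_N$ are uniformly continuous on $Q$. A sufficiently fine mollification $\tilde W$ of $W$ is therefore smooth near the ball $\|u\|\le k+1$, and satisfies on that ball
$$|\tilde W-f|\le2\delta,\qquad(\nabla\tilde W(u),h)\le\ell_N(u,h)+2\delta\quad(\|h\|=1).$$
By separation, the last inequality gives $\operatorname{dist}(\nabla\tilde W(u),C_k(u))\le2\delta$.

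Let $\tilde f$ be a mollification of $f$ with $|\tilde f-f|\le2\delta$ on $\mathbb R^n$. Put $\beta(u)=\rho(k+1-\|u\|)$ and $w=\beta\tilde W+(1-\beta)\tilde f$. Then $|w-f|\le2\delta$ and $\|\nabla w\|\le R+2\delta+4\delta\max|\rho'|$. It remains to take $\delta$ small.

The next step makes the gradients reach $g_k$. To apply lemma 3, the number of functions used must not depend on the accuracy $\eta$.

PROPOSITION 3. For all $k\ge1$ and $\eta>0$ there are $M_k=6k\,2^n$ functions $\varphi\in C^\infty(\mathbb R^n)$, with $|\varphi-f|\le\eta$ and $\|\nabla\varphi\|\le3R+3$, such that at each $u$ with $\|u\|\le k$:

(a) all of them satisfy $\operatorname{dist}(\nabla\varphi(u),C_k(u))\le(2R+4)/k$;

(b) at least one satisfies $\|\nabla\varphi(u)-g_k(u)\|\le2/k$.

*Proof of the proposition.* Take a smooth $1$-periodic function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1/(6k)]$, and of mean $\mu\le1/(2k)$. Let $\chi$ be a primitive of $(\psi-\mu)/(1-\mu)$. It is periodic, $-1/k\le\chi'\le1$, and $\chi'=1$ on $[0,1/(6k)]$. Take also a smooth $\zeta:\mathbb R^n\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]^n$, with compact support in $(-1,1)^n$.

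Let $w$ be given by proposition 2 with accuracy $\min(\eta/2,1/k)$. Put $a=g_k-\nabla w$, so that $\|a\|\le2R+1$. Choose $r>0$ such that $\|a(u)-a(y)\|\le1/k$ whenever $\|u\|\le k$ and $\|u-y\|\le r\sqrt n$. For $\omega\in\{0,1\}^n$ and $i\in\{0,\dots,6k-1\}$ define
$$\varphi_{\omega,i}(u)=w(u)+\delta\sum_{y\in r(\omega+2\mathbb Z^n)}\zeta\Big(\frac{u-y}r\Big)\,\chi\Big(\frac{(a(y),u)}\delta-\frac i{6k}\Big).$$
The terms have disjoint supports. Given $u$, choose $y\in r(\omega+2\mathbb Z^n)$ with $u\in y+r[-1,1]^n$. Then
$$\nabla\varphi_{\omega,i}(u)=\nabla w(u)+t\,a(y)+e,$$
where $t$ is a value of $\zeta$ times a value of $\chi'$, hence in $[-1/k,1]$, and $\|e\|\le\delta r^{-1}\max|\chi|\max\|\nabla\zeta\|$. Choose $\delta>0$ so small that $\|e\|\le1/k$ and $\delta\max|\chi|\le\eta/2$. The two global bounds follow.

If $\|u\|\le k$, the gradient is within $2/k$ of $(1-t)\nabla w(u)+tg_k(u)$. Replacing $t$ by $\max(t,0)$ moves this vector by at most $(2R+1)/k$, and brings it within $1/k$ of $C_k(u)$. This is (a).

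For (b), choose $y\in r\mathbb Z^n$ with $u\in y+r[-\frac12,\frac12]^n$. This determines $\omega$. Then choose $i$ so that the argument of $\chi$ lies in $[0,1/(6k)]+\mathbb Z$. For this pair, $t=1$.

To conclude, apply proposition 3 for each $k$ with $\eta=\epsilon_{M_1+\dots+M_k}$, and list the resulting functions block after block as $\varphi_0,\varphi_1,\dots$. Then $|\varphi_m-f|\le\epsilon_m$. By (a), every cluster point of $\{\nabla\varphi_m(u)\}$ lies in $\Phi(u)$. By (b), every cluster point of $\{g_k(u)\}$, that is, every point of $\Phi(u)$, is obtained. Lemma 3 now gives (ii). ∎

## 4. THE CONVEX CONCAVE CASE

The oscillations of the preceding section destroy convexity. They are replaced here by a small displacement of the argument of a Moreau regularization.

*Hypothesis C.* $U$ is a bounded open convex subset of the separable Banach space $\mathscr U$, and $f:U\to\mathbb R$ is convex and Lipschitz.

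THEOREM CC. Under hypothesis C, the following are equivalent for a field $\Phi$.

(i) There are $V$ and $J$ satisfying H, with $J$ convex in $u$, $\bar J=f$ and $\overline{co}\,\mathscr D=\Phi$.

(ii) There is a convex–concave $J$ on $U\times[0,\infty)$ satisfying H, with $\bar J=f$ and $\mathscr D=\Phi$.

(iii) F1 and F3 hold.

If $\mathscr U=\mathbb R^n$, the function in (ii) can be taken $C^\infty$.

*Remark.* The boundedness of $U$ cannot be omitted. A convex minorant of $f(u)=|u_2|$ on $\mathbb R^2$ is bounded above on each horizontal line, hence independent of $u_1$. So is $\mathscr D(u)$. But the selection of $\partial f$ equal to $(0,\sin u_1)$ on the axis $u_2=0$ satisfies F1 and F3.

*Proof.* Again (ii) implies (i). Assume (i). Lemma 1 gives F1. Passing to the limit along a maximizing sequence in
$$f(y)\ge J(y,v_k)\ge J(u,v_k)+(J'_u(u,v_k),y-u)$$
gives F3, as in [1].

Assume (iii), and let $L$ be a Lipschitz constant of $f$. Extend $f$ to $\mathscr U$ by $\inf_{y\in U}\{f(y)+L\|u-y\|\}$. The extension is convex and $L$-Lipschitz, with the same subdifferential on $U$.

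Define $T:\ell^2\to\mathscr U$ by $T\xi=\sum_i2^{-i}\xi_ix_i$, and put $S=TT^*$. Then $\|T\|\le1$, $T^*$ is injective, and $(q,Sp)$ is the scalar product associated with $|\cdot|_*$. For $\lambda>0$ let
$$f_\lambda(y)=\min_{\xi\in\ell^2}\Big\{f(y-T\xi)+\frac{\|\xi\|^2}{2\lambda}\Big\}.$$
The minimizer exists and is unique, by strong convexity. The function $f_\lambda$ is convex and $L$-Lipschitz, and $f-\lambda L^2/2\le f_\lambda\le f$.

PROPOSITION 1. The function $f_\lambda$ is Gâteaux differentiable. For $u\in\mathscr U$, $z\in\mathscr U'$ and $q\in\partial f(u)$,
$$|f_\lambda'(u+\lambda Sz)-z|_*\le|q-z|_*.\tag{4.1}$$

*Proof of the proposition.* Let $p\in\partial f_\lambda(y)$, and let $\xi$ be the minimizer at $y$. For all $y'$ and $\xi'$,
$$f(y'-T\xi')+\frac{\|\xi'\|^2}{2\lambda}\ge f(y-T\xi)+\frac{\|\xi\|^2}{2\lambda}+(p,y'-y).$$
The choice $\xi'=\xi$ gives $p\in\partial f(y-T\xi)$. The choice $y'=y+T(\xi'-\xi)$ gives $\xi=\lambda T^*p$. Hence $p$ is unique, and $f_\lambda$ is Gâteaux differentiable.

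For $y=u+\lambda Sz$ we obtain $p\in\partial f(u+\lambda S(z-p))$. Monotonicity of $\partial f$ gives $(p-q,S(z-p))\ge0$. Therefore
$$|z-p|_*^2\le(z-q,S(z-p))\le|z-q|_*\,|z-p|_*.$$

PROPOSITION 2. Let $g=\sum_l\alpha_lp_l$ be a finite sum with elementary coefficients. There is a Lipschitz Gâteaux differentiable function $c$ on $U$ such that, for every $\lambda>0$,
$$\varphi(u)=f_\lambda(u+\lambda Sg(u))+\lambda c(u)$$
is convex and Gâteaux differentiable on $U$. Moreover, for a constant $A$ independent of $\lambda$ and of $u\in U$,
$$|\varphi(u)-f(u)|\le A\lambda,\qquad\|\varphi'(u)-f'_\lambda(u+\lambda Sg(u))\|\le A\lambda.\tag{4.2}$$

*Proof of the proposition.* Consider an elementary function $\beta(\|u-a_1\|^2,\dots,\|u-a_r\|^2)$. For $u\in U$, the arguments of $\beta$ stay in a box $[0,b]^r$. Let $\pi(y)=M\sum_i(y_i^2+y_i)$. For large $M$, both $\pi$ and $\pi+\beta$ are convex and nondecreasing in each variable on the box. Composing them with the convex functions $\|u-a_i\|^2$, we may write
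$$\alpha_l=\alpha_l^+-\alpha_l^-,$$
where $\alpha_l^\pm$ are convex, Lipschitz and Gâteaux differentiable on $U$. Put
$$c=L\sum_l\|Sp_l\|(\alpha_l^++\alpha_l^-).$$

The function $f_\lambda$ is a supremum of affine functions $(p,\cdot)+t$ with $\|p\|\le L$. So $\varphi$ is the supremum of the functions
$$(p,u)+t+\lambda\sum_l\Big[\big(L\|Sp_l\|+(p,Sp_l)\big)\alpha_l^+(u)+\big(L\|Sp_l\|-(p,Sp_l)\big)\alpha_l^-(u)\Big].$$
The coefficients of the $\alpha_l^\pm$ are nonnegative, so $\varphi$ is convex.

The chain rule applies because $f_\lambda$ is Lipschitz and Gâteaux differentiable. With $p=f'_\lambda(u+\lambda Sg(u))$, it gives
$$\varphi'(u)=p+\lambda\Big[\sum_l(p,Sp_l)\alpha_l'(u)+c'(u)\Big].$$
Since $\|p\|\le L$, and $g$, $c$, $c'$ and the $\alpha_l'$ are bounded on $U$, both estimates (4.2) follow.

Now take $\{g_m\}$ from lemma 2. Apply proposition 2 to $g_m$, with $\lambda$ so small that $A\lambda\le\epsilon_m/2$, and call the result $\varphi_m$. The $\varphi_m$ are convex and $\|\varphi_m'\|\le L+1$, so they satisfy H2. By F3, any $q\in\Phi(u)$ may be used in (4.1). Hence, for every $u\in U$,
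$$|\varphi_m'(u)-g_m(u)|_*\le\epsilon_m+\operatorname{dist}_*(g_m(u),\Phi(u))\longrightarrow0.$$
The cluster set of $\{\varphi_m'(u)\}$ is therefore $\Phi(u)$, and lemma 3 gives (ii).

In $\mathbb R^n$, apply proposition 2 on an open ball containing $\bar U$. There $\varphi_m$ is convex and $C^1$. Replace it by a mollification within $\epsilon_m/2$ of it in $C^1(\bar U)$. This preserves convexity and the conclusions just drawn, and $J$ is then $C^\infty$. ∎

## 5. APPLICATION TO EXCEPTIONAL SETS AND LIMITS OF GRADIENTS

Even for a constant envelope, $\overline{co}\,\mathscr D(u)$ can miss the true gradient. Theorem D tells exactly where. Call a closed set $E\subset\mathbb R^n$ *cone null* if there are a unit vector $e$ and $c\in(0,1)$ such that, for every Lipschitz curve $\gamma$, the set
$$\{t:\gamma(t)\in E,\ (\dot\gamma(t),e)>c\|\dot\gamma(t)\|\}$$
has measure zero. Sets of this kind are familiar from the differentiability theory of Lipschitz maps [18].

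COROLLARY 1. A set $E\subset\mathbb R^n$ equals $\{u:0\notin\overline{co}\,\mathscr D(u)\}$ for some $J$ satisfying H on $\mathbb R^n$ with $\bar J\equiv0$ if and only if $E$ is a countable union of closed cone null sets. In that case $J$ can be taken $C^\infty$ and concave in $v\in[0,\infty)$.

*Proof.* Given $J$, let $\Phi=\overline{co}\,\mathscr D$. The set in question is the union of the sets $\{\sigma(\cdot;e)<-1/j\}$, over integers $j\geq1$ and a countable dense set of unit vectors $e$. Each of them is an $F_\sigma$ by F1. On each of them, $\sigma(u;h)<0$ for all $h$ in a fixed open cone around $e$. But F2 gives $\sigma(\gamma;\dot\gamma)\ge0$ almost everywhere, so their closed subsets are cone null.

Conversely, let $E=\bigcup_kE_k$, with $E_k$ closed and cone null for $(e_k,c_k)$. Put $\Phi=\{0\}$ outside $E$. On $E_k\setminus\bigcup_{j<k}E_j$, let $\Phi$ be the ball with support function
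$$\sigma(u;h)=2^{-k}\big(c_k\|h\|-(e_k,h)\big).$$
This ball omits $0$. The function $\sigma(\cdot;h)$ is a uniform limit of linear combinations of indicators of closed sets, hence of Baire class one, and F1 holds. Also $\sigma(\gamma;\dot\gamma)\ge0$ almost everywhere, which gives F2 for $f=0$. Theorem D applies. ∎

For $n=1$ these sets are exactly the $F_\sigma$ sets of measure zero. Their products with $\mathbb R^{n-1}$ show that $E$ can be dense and of Hausdorff dimension $n$.

COROLLARY 2. (a) A bounded map $s:\mathbb R^n\to\mathbb R^n$ is the limit, at every point, of a uniformly bounded sequence of gradients of $C^\infty$ functions if and only if it is of Baire class one and has zero circulation along every closed Lipschitz curve.

(b) Under hypothesis C, a map $s:U\to\mathscr U'$ is the pointwise weak-star limit of the derivatives of equi-Lipschitz, Gâteaux differentiable convex functions converging uniformly to $f$ if and only if $s(u)\in\partial f(u)$ for all $u$ and each $(s(\cdot),h)$ is of Baire class one.

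*Proof.* Pointwise limits of continuous functions are of Baire class one. The other necessary conditions follow from dominated convergence in (a), and from the subgradient inequality in (b).

For sufficiency in (a), define $f(u)$ as the integral of $s$ along any Lipschitz curve from $0$ to $u$. Then F2 holds with equality for $\Phi=\{s\}$. Apply theorem D in case (a) and theorem CC in case (b). The functions $\varphi_m$ constructed in their proofs form the required sequence. ∎

COROLLARY 3. Under hypothesis C, there is a convex–concave $J$ on $U\times[0,\infty)$ satisfying H, with $\bar J=f$, for which (1.2) holds only at the points where $f$ is Gâteaux differentiable.

*Proof.* As $\lambda\to0$, the cluster points of $f_\lambda'(u)$ lie in $\partial f(u)$. By (4.1) with $z=0$, they all equal the unique element $s(u)$ of $\partial f(u)$ of least norm $|\cdot|_*$. Thus $\{s\}$ satisfies F1 and F3, and theorem CC gives $J$ with $\mathscr D=\{s\}$. For this $J$, (1.2) holds exactly where $\partial f(u)$ is a singleton. ∎
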